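# Safe Stabilization or Unavoidable Divergence: An Exact Test for Linear Systems with Feasible Affine Barrier Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a safety filter makes a stable linear loop diverge, the cause may lie in the filter or in the constraints themselves. We separate these cases exactly for every stabilizable continuous-time linear plant and every polyhedral safe set that contains the origin in its interior and on which the control barrier function inequalities are jointly feasible. The test is a second-order cone condition on the recession cone of the safe set, at a single frequency in the open right half-plane. If the condition holds at some such frequency, every safe trajectory from an open set of states diverges exponentially, whatever the controller. Otherwise, for every stabilizing nominal gain, one additional inequality that is affine in the input yields a continuous quadratic-program filter that stabilizes the origin from the whole interior of the safe set. The test is decidable for rational data and needs no assumption on relative degree, right invertibility, or boundedness. We also characterize when all boundary states can be steered safely to the origin.

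## I. Introduction

A control barrier function (CBF) safety filter replaces a nominal input by the nearest input that satisfies a list of barrier inequalities [1]. The resulting quadratic program (QP) guarantees safety, but it can destroy stability [2]. A designer who observes divergence needs to know whether any redesign can help. This paper addresses that question for linear plants with affine constraints: when do feasible CBF inequalities force divergence under every safe controller, and when can a filter enforce them and still drive the state to the origin?

Mousavi, Mestres, and Ames [3] relate the active-set modes of the multi-constraint filter to invariant zeros. They certify divergence along a real unstable eigenvector in the recession cone of one active-set cell. That certificate is only sufficient, concerns one filter, and does not cover switching. Other results treat a single constraint [4], planar plants [5], or constraints of full relative degree [6]. Exact conditions are known for a *linear* stabilizing feedback that satisfies the barrier inequalities on all of $\mathbb R^n$ [7], but their failure does not exclude nonlinear feedback.

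Constrained control theory gives spectral tests for one-sided or bounded inputs [8], [9], for outputs confined to a bounded set [10], [11], and for right-invertible constraints [12]. There are also tests for convex processes that are defined everywhere [13], [14] or that satisfy a domain condition in discrete time [15]. For compact controlled invariant sets in discrete time, all interior states can be steered to the origin [16]. A multi-constraint filter may have more constraints than inputs and a recession cone that is not a subspace. In that setting real and complex obstructions interact, and separate tests for the two are insufficient (Example 2).

We give a complete test for this setting. A function of the form $|\zeta^\top x|-\ell^\top x$, with $\zeta$ complex and $\ell$ real, certifies divergence under every safe controller (Prop. 1). Our main technical result shows that there is no other obstruction (Thm. 1). Without a certificate, every interior state can be steered to the origin under the CBF inequalities (Prop. 2), and a QP with one extra row does so in feedback (Prop. 3). This gives an exact alternative (Thm. 2), a minimum-phase sufficient condition (Cor. 1), and a characterization that includes boundary states (Thm. 3). The proofs borrow adjoint trajectories from [13], [14], facial reduction from [17], and the generator description of invariant polyhedra from [18]. The filter adapts the idea of interpolating control [19].

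## II. Problem Setup and Divergence Certificates

**Notation.** We write $[p]=\{1,\dots,p\}$ and $\mathrm j=\sqrt{-1}$. Interior and relative interior are denoted by $\operatorname{int}$ and $\operatorname{ri}$. Transposition never includes conjugation, and subspaces are complexified when needed. For $P\succ0$, $\|x\|_P^2=x^\top Px$. A matrix is Metzler if its off-diagonal entries are nonnegative. Faces are nonempty, and a polyhedron is a face of itself.

### A. Plant, Safety Filter, and Admissible Trajectories

Consider the plant and safe set
$$\dot x=Ax+Bu,\qquad \mathcal C=\{x\in\mathbb R^n: h_i(x):=c_i^\top x+d_i\ge0,\ i\in[p]\},$$
where $u\in\mathbb R^m$ and every $d_i>0$. Let $K$ be any gain for which $A_0:=A-BK$ is Hurwitz. Given $\alpha>0$, the CBF inequalities $c_i^\top(Ax+Bu)\ge-\alpha h_i(x)$ define the polyhedron
$$\mathcal Z:=\{(x,u): x\in\mathcal C,\ \ x+\alpha^{-1}(Ax+Bu)\in\mathcal C\}.$$
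For $G\succ0$, the standard safety filter is
$$u^\star(x)=\arg\min_u\ \tfrac12\|u+Kx\|_G^2\quad\text{s.t. }(x,u)\in\mathcal Z.\tag{1}$$

As in [3], we assume that **(1) is feasible at every $x\in\mathcal C$**. Only Thm. 3 drops this assumption. The optimizer is then continuous and piecewise affine [20], and it keeps $\mathcal C$ forward invariant. We assume neither relative degree one nor independence of the active constraints.

A trajectory on $[0,\infty)$, with locally integrable input, is *safe* if $x(t)\in\mathcal C$ for all $t$. It is *admissible* if $(x(t),u(t))\in\mathcal Z$ for all $t$. Convex combinations of admissible trajectories are admissible. Along an admissible trajectory, each $h_i$ remains positive once it is positive.

**Lemma 1.** *Let $(x_0,u_0)\in\mathcal Z$, and let $(z,w)$ be a safe state-input trajectory from $z_0=x_0+\alpha^{-1}(Ax_0+Bu_0)$. The solution of*
$$\dot x=\alpha(z-x),\qquad \dot u=\alpha(w-u),\qquad (x,u)(0)=(x_0,u_0)$$
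*is an admissible trajectory with continuous input. If $z(t)\to0$, then $x(t)\to0$.*

*Proof.* The residual $\varepsilon=Ax+Bu-\alpha(z-x)$ satisfies $\dot\varepsilon=-\alpha\varepsilon$ and $\varepsilon(0)=0$. Hence $\dot x=Ax+Bu$ and $x+\alpha^{-1}\dot x=z\in\mathcal C$. The state $x(t)$ is an exponentially weighted average of $x_0$ and past values of $z$, which gives the remaining claims. ∎

### B. Recession-Cone Certificates

Let $\mathcal B:=\operatorname{im}B$, and let
$$\mathcal C_\infty:=\{v: c_i^\top v\ge0,\ i\in[p]\}$$
be the recession cone of $\mathcal C$. Then $\mathcal C=\mathcal Q+\mathcal C_\infty$ for a polytope $\mathcal Q$.

For $\mathcal I\subseteq[p]$, let $C_{\mathcal I}$ have columns $c_i$, $i\in\mathcal I$. We call $s\in\mathbb C$ a *constraint zero* if, for some $\mathcal I$, the matrix
$$\begin{bmatrix}sI-A&-B\\ C_{\mathcal I}^\top&0\end{bmatrix}\tag{2}$$
has rank below its generic rank. Thus the constraint zeros are the finitely many invariant zeros of the systems $(A,B,C_{\mathcal I}^\top)$.

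**Definition 1 (Certificate).** A *certificate* on a polyhedral cone $F$ is a triple $(s,\ell,\zeta)\in\mathbb C\times\mathbb R^n\times\mathbb C^n$ with $B^\top\ell=B^\top\zeta=0$ such that
$$|\zeta^\top(sI-A)v|\le \ell^\top(\Re(s)I-A)v\quad\text{for all }v\in F,\tag{3}$$
$$|\zeta^\top v|>\ell^\top v\quad\text{for some }v\in F.\tag{4}$$
It is *basic* if $\zeta=0$ or if $s$ is a constraint zero.

By sublinearity, it suffices to check (3) on generators of $F$. For $F=\mathbb R^n$, the existence of a certificate reduces to the Hautus test for uncontrollable modes.

**Proposition 1.** *Let $(s,\ell,\zeta)$ be a certificate on $\mathcal C_\infty$ with $\lambda:=\Re(s)>0$. Define*
$$V(x):=|\zeta^\top x|-\ell^\top x,\qquad \kappa:=\sup_{x\in\mathcal C}\big(|\zeta^\top(sI-A)x|-\ell^\top(\lambda I-A)x\big).$$
*Then $0\le\kappa<\infty$, and every safe trajectory satisfies*
$$V(x(t))-\kappa/\lambda\ \ge\ e^{\lambda t}\big(V(x(0))-\kappa/\lambda\big).$$
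*In particular, every safe trajectory from the nonempty open set $\{x\in\operatorname{int}\mathcal C: V(x)>\kappa/\lambda\}$ diverges exponentially.*

*Proof.* The function defining $\kappa$ is sublinear and is nonpositive on $\mathcal C_\infty$. Its supremum over $\mathcal C$ is therefore attained on $\mathcal Q$, and it is nonnegative because $0\in\mathcal C$. Along any trajectory,
$$\tfrac{d}{dt}\zeta^\top x=s\,\zeta^\top x-\zeta^\top(sI-A)x,\qquad \tfrac{d}{dt}\ell^\top x=\lambda\,\ell^\top x-\ell^\top(\lambda I-A)x.$$
Thus $\dot V\ge\lambda V-\kappa$ almost everywhere along a safe trajectory, and the estimate follows. If $v$ satisfies (4), the stated open set contains $\rho v$ for large $\rho$. ∎

## III. Costates and Face Geometry

The converse of Prop. 1 will follow from a separation argument, which produces a time-varying obstruction. This section shows that any such obstruction implies a certificate at one frequency. Stability of $A_0$ is not used here.

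### A. Viable Faces and Costates

Write $x\equiv y$ if $x-y\in\mathcal B$, columnwise for matrices. Fix finitely many generators of $\mathcal C_\infty$. Each face $F$ is generated by those it contains, which we collect in a matrix $\Gamma_F$.

Call $F$ *viable* if $(A+\beta I)F\subseteq F+\mathcal B$ for some $\beta\in\mathbb R$. In that case
$$A\Gamma_F\equiv\Gamma_FM\quad\text{for a Metzler matrix }M.\tag{5}$$
The cone $\mathcal C_\infty$ is viable. Indeed, feasibility at $\rho v$ for all $\rho\ge0$ places $(A+\alpha I)v$ in the recession cone of $\mathcal C+\mathcal B$, which is $\mathcal C_\infty+\mathcal B$.

Let $|a|_F:=\max\{|a^\top x|: x\in\operatorname{span}F,\ \|x\|\le1\}$. Any $x_*\in\operatorname{ri}F$ is a strictly positive combination of the generators of $F$. Hence there is a constant $c=c(F,x_*)$ such that, for real $a$ and $\rho\ge0$,
$$a^\top g\le\rho\ \text{ for all generators $g$ of }F\quad\Longrightarrow\quad |a|_F\le c\,(\rho+|a^\top x_*|).\tag{6}$$

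**Definition 2 (Costate).** A *costate* on $F$ is a $C^1$ function $\psi:[0,\infty)\to\ker B^\top$ such that $\mu:=\dot\psi+A^\top\psi$ satisfies $\mu(t)^\top x\ge0$ for all $x\in F$ and $t\ge0$. We associate with it the closed convex cone
$$\mathcal N:=\{x\in\mathbb R^n:\psi(t)^\top x\le0\text{ for all }t\ge0\}.$$

Note that $\mathcal N+\mathcal B=\mathcal N$. For any differentiable curve $x(\cdot)$,
$$\tfrac{d}{dt}\psi^\top x=\mu^\top x+\psi^\top(\dot x-Ax).\tag{7}$$

Lemmas 2–5 are stated under the following hypothesis.

**(H)** The face $F$ is viable and has no basic certificate with $\Re(s)>0$. The costate $\psi$ on $F$ satisfies $e^{-\delta t}|\psi(t)|_F\to0$ for every $\delta>0$. In addition, at least one of the following holds:

- **(H1)** $|\psi(t)|_F\to0$.
- **(H2)** $F$ has no basic certificate with $\Re(s)=0$.

**Lemma 2.** *Assume (H). If $x\in F$ and $Ax\in\mathcal N$, then $x\in\mathcal N$. Under (H2), each $x\in F$ also admits vectors $y_\delta\in F$, defined for small $\delta>0$ and bounded as $\delta\downarrow0$, such that*
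$$-(A+\delta I)y_\delta\equiv x.\tag{8}$$

*Proof.* Under (H1), the function $\psi^\top x$ is nondecreasing by (7) and tends to zero. Hence $x\in\mathcal N$.

Under (H2), we have $F\subseteq-AF+\mathcal B$, since otherwise Farkas' lemma gives a certificate with $s=0$ and $\zeta=0$. Thus $-A\Gamma_FR\equiv\Gamma_F$ for an entrywise nonnegative matrix $R$. For $x=\Gamma_F\theta$ with $\theta\ge0$, the vectors $y_\delta=\Gamma_FR(I-\delta R)^{-1}\theta$ have the required properties.

Now let $Ax\in\mathcal N$ and put $x_\delta=x+\delta y_\delta\in F$. Then $(A+\delta I)x_\delta\equiv Ax$. By (7), $e^{-\delta t}\psi^\top x_\delta$ is nondecreasing, and it tends to zero. Hence $x_\delta\in\mathcal N$. Let $\delta\downarrow0$. ∎

### B. Reduction to a Face Without Budgets

A *budget* on a face $F'$ is a vector $\ell\in\ker B^\top$ that does not vanish identically on $F'$ and satisfies
$$\ell^\top x\ge0,\qquad \ell^\top Ax\le0\qquad\text{for all }x\in F'.$$
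It represents a nonnegative quantity that no input can increase.

**Lemma 3.** *Assume (H). There is a viable face $H\subseteq F$ with no budget and no basic certificate with $\Re(s)>0$, such that $H\subseteq\mathcal N$ implies $F\subseteq\mathcal N$.*

*Proof.* Let $\ell$ be a budget on a viable face $F'\subseteq F$. Then $F''=\{x\in F':\ell^\top x=0\}$ is a proper face of $F'$. We establish three properties.

*The face $F''$ is viable.* If $x\in F''$ and $(A+\beta I)x\equiv y\in F'$, then $0\le\ell^\top y=\ell^\top Ax\le0$. Thus $y\in F''$ and $\ell^\top Ax=0$.

*Certificates with $\Re(s)>0$ extend from $F''$ to $F'$.* The functional $\ell^\top(\Re(s)I-A)$ vanishes on $F''$ and is positive on the other generators of $F'$. So if $(s,\ell',\zeta)$ is a certificate on $F''$, then $(s,\ell'+c\ell,\zeta)$ is one on $F'$ for large $c$. A basic certificate remains basic.

*If $F''\subseteq\mathcal N$, then $F'\subseteq\mathcal N$.* Let $\Gamma$ collect the generators of $F'$ outside $F''$, scaled so that $\ell^\top\Gamma=\mathbf 1^\top$. Viability gives $A\Gamma\equiv\Gamma M+Y$, where $M$ is Metzler and the columns of $Y$ lie in $F''$. Moreover, $\mathbf 1^\top M=\ell^\top A\Gamma\le0$. Therefore $e^{Mt}$ is substochastic, hence bounded. By Gershgorin's theorem, every nonzero eigenvalue of $M$ has negative real part.

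For $\theta_0\ge0$, the curve $\theta(t)=e^{Mt}\theta_0\ge0$ thus converges exponentially to some $\theta_\infty\ge0$ with $M\theta_\infty=0$. Since $A\Gamma\theta_\infty\equiv Y\theta_\infty\in\mathcal N$, Lemma 2 gives $\Gamma\theta_\infty\in\mathcal N$. For any $t_0\ge0$, (7) shows that $\psi(t_0+t)^\top\Gamma\theta(t)$ is nondecreasing. Its limit is at most zero, because $\Gamma\theta_\infty\in\mathcal N$ and $|\psi|_F$ grows subexponentially. Hence $\Gamma\theta_0\in\mathcal N$, and $F'\subseteq\mathcal N$.

Starting from $F$, repeat this reduction while a budget exists. The dimension drops at each step, and the last face is $H$. ∎

**Lemma 4.** *Assume (H), and let $H$ be as in Lemma 3. There are $\gamma>0$ and $x_*\in\operatorname{ri}H$ such that*
$$\psi(t)^\top x_*=O(e^{-\gamma t}),\qquad \int_0^\infty e^{\gamma t}|\mu(t)|_H\,dt<\infty.\tag{9}$$

*Proof.* Let $W=\operatorname{span}H$. Viability gives $AW\subseteq W+\mathcal B$. We claim that
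$$(\delta I-A)H+\mathcal B=W+\mathcal B\quad\text{for all small }\delta>0.\tag{10}$$
Otherwise there are $\delta_k\downarrow0$ and unit vectors $\ell_k\in(W+\mathcal B)\cap\ker B^\top$ with $\ell_k^\top(\delta_kI-A)\ge0$ on $H$. Since $(\delta_k,\ell_k,0)$ is not a certificate, $\ell_k$ is nonnegative on $H$. A limit point of $(\ell_k)$ is then a budget on $H$, a contradiction.

By (10), the system
$$(\delta I-A)\Gamma_H(\mathbf 1+\theta')\equiv0,\qquad \theta'\ge0,$$
is feasible for all small $\delta>0$. One fixed basis gives a basic feasible solution along a sequence $\delta\downarrow0$. That solution is a rational function of $\delta$, so it solves the equation identically and is nonnegative for all small $\delta>0$. Multiplying $\mathbf 1+\theta'$ by the square of a common denominator gives a polynomial $\theta(\delta)=\sum_{l=0}^d\theta_l\delta^l$ with
$$(\delta I-A)\Gamma_H\theta(\delta)\equiv0,\qquad \theta(\delta)>0\ \text{ for small }\delta>0.$$

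The lowest nonzero coefficient of each entry is positive. We can therefore fix $\gamma>0$ such that $\theta(\gamma)>0$ and all its partial sums are nonnegative. The vectors $x_k=\Gamma_H\sum_{l\le k}\theta_l\gamma^l$ lie in $H$, and comparison of coefficients gives
$$Ax_0\equiv0,\qquad Ax_k\equiv\gamma x_{k-1}\quad(1\le k\le d).$$
By Lemma 2 and induction, $x_*:=x_d\in\mathcal N$. Also $x_*\in\operatorname{ri}H$ and $Ax_*\equiv\gamma x_*$.

The function $e^{\gamma t}\psi^\top x_*$ is nonpositive and has derivative $e^{\gamma t}\mu^\top x_*\ge0$. It is therefore bounded, with integrable derivative. Applying (6) to $-\mu$ completes the proof. ∎

### C. Exclusion of Persistent Oscillations

Lemma 4 controls $\psi$ in one direction of $H$. The complex part of the certificate controls the others.

**Lemma 5.** *Assume (H), and let $H$ be as in Lemma 3. Then $|\psi(t)|_H$ decays exponentially.*

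*Proof.* **Step 1: asymptotic form.** Let $W=\operatorname{span}H$, and choose a linear map $A_H:W\to W$ with $A_Hx\equiv Ax$. The orthogonal projections $\pi$ and $\mu_W$ of $\psi$ and $\mu$ onto $W$ satisfy
$$\dot\pi=-A_H^\top\pi+\mu_W.$$
Apply variation of constants from $0$ on the stable subspace of $-A_H^\top$, and from $\infty$ on the complementary spectral subspace. By (9), $\pi$ is a homogeneous solution plus an exponentially decaying term. Since $\pi$ grows subexponentially,
$$\pi(t)=\sum_\omega e^{-\mathrm j\omega t}q_\omega(t)+O(e^{-\gamma't})\tag{11}$$
for some $\gamma'>0$, finitely many real $\omega$, and vector polynomials $q_\omega$. Under (H1) all $q_\omega$ vanish, and we are done.

Assume (H2), and suppose that some $q_\omega\ne0$. Its leading coefficient $q$ satisfies $A_H^\top q=\mathrm j\omega q$. It also annihilates $W\cap\mathcal B$, because $\pi(t)$ does. Thus $q^\top$ extends from $W$ to a nonzero functional on $W+\mathcal B$ that vanishes on $(\mathrm j\omega I-A)W+\mathcal B$.

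Now $W=\ker C_{\mathcal I}^\top$ for some $\mathcal I$. For this $\mathcal I$, the rank of (2) equals
$$\operatorname{rank}C_{\mathcal I}+\dim\big((sI-A)W+\mathcal B\big),$$
and $(sI-A)W+\mathcal B=W+\mathcal B$ whenever $s$ is not an eigenvalue of $A_H$. Hence $\mathrm j\omega$ is a constraint zero. By (H2), *$F$ has no certificate with $s=\mathrm j\omega$*.

**Step 2: a chain of faces.** Put $H_0=H$. Given $H_k$, let
$$Y_k=\{y\in F:-Ay\in H_k+\mathcal B\},$$
and let $H_{k+1}$ be the smallest face of $F$ containing $H_k+Y_k$. The chain is nondecreasing and each face determines the next, so $H_{n+1}=H_n$. We claim that
$$H_k\subseteq(\mathrm j\omega I-A)\operatorname{span}_{\mathbb C}H_{k+1}+\mathcal B.\tag{12}$$

Let $g$ be a generator of $F$ outside $H_{k+1}$. Then $Ag\notin-AF-H_k+\mathcal B$. Otherwise $g+y\in Y_k$ for some $y\in F$, and the face property would give $g\in H_{k+1}$. Apply Farkas' lemma to each such $g$ and add the resulting vectors. We obtain $\ell\in\ker B^\top$ such that $\ell^\top$ is nonpositive on $H_k$, while $-\ell^\top A$ is nonnegative on $F$ and positive on every generator outside $H_{k+1}$.

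Let $\zeta$ annihilate the right side of (12). For large $c>0$, the triple $(\mathrm j\omega,c\ell,\zeta)$ satisfies (3) on $F$. It must therefore violate (4). Thus $|\zeta^\top x|\le c\,\ell^\top x\le0$ on $H_k$, which proves (12).

**Step 3: estimates at real frequencies.** Let $\hat\psi$ and $\hat\mu$ denote Laplace transforms, regarded as functionals on $\operatorname{span}F+\mathcal B$ and $\operatorname{span}F$, respectively. Integration by parts gives
$$\hat\mu(z)^\top x=\hat\psi(z)^\top(zI+A)x-\psi(0)^\top x,\qquad \Re(z)>0,\quad x\in\operatorname{span}F.\tag{13}$$
Because $\mu$ is nonnegative on $F$, its transform converges absolutely and
$$|\hat\mu(\delta-\mathrm j\omega)^\top x|\le\hat\mu(\delta)^\top x,\qquad x\in F,\quad\delta>0.\tag{14}$$
All estimates below are as $\delta\downarrow0$. By (8) and (13), for each fixed $x\in F$,
$$\hat\psi(\delta)^\top x=-\hat\mu(\delta)^\top y_\delta-\psi(0)^\top y_\delta\quad\text{is bounded above.}\tag{15}$$

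We show by induction that
$$|\hat\psi(\delta)|_{H_k}=O(\delta^{-k}),\qquad |\hat\mu(\delta)|_{H_{k+1}}=O(\delta^{-k}).\tag{16}$$
Both transforms are $O(1)$ on $H_0$, by (6), (9), and (15). Suppose both are $O(\delta^{-k})$ on $H_k$. Choose $x\in H_k$ and $y\in Y_k$ with $x+y\in\operatorname{ri}H_{k+1}$. By (13),
$$\hat\mu(\delta)^\top y-\delta\,\hat\psi(\delta)^\top y=\hat\psi(\delta)^\top Ay-\psi(0)^\top y=O(\delta^{-k}).$$
Here $\hat\mu(\delta)^\top y\ge0$, and $\hat\psi(\delta)^\top y$ is bounded above. Hence
$$\hat\mu(\delta)^\top y=O(\delta^{-k}),\qquad \hat\psi(\delta)^\top y=O(\delta^{-k-1}).$$
Applying (6) at $x+y$ to $-\hat\mu(\delta)$ and to $\hat\psi(\delta)$ extends these two bounds to $H_{k+1}$. This proves (16).

**Step 4: estimates at the oscillation frequency.** Put $b_\delta=\hat\psi(\delta-\mathrm j\omega)$. For $x\in H_k$, use (12) to write $x\equiv(\mathrm j\omega I-A)y$ with $y\in\operatorname{span}_{\mathbb C}H_{k+1}$. Then (13) gives
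$$b_\delta^\top x=\delta\,b_\delta^\top y-\hat\mu(\delta-\mathrm j\omega)^\top y-\psi(0)^\top y.$$
Apply this to the generators of $H_k$, and use (14) and (16). For a constant $c$,
$$|b_\delta|_{H_k}\le c\,\delta\,|b_\delta|_{H_{k+1}}+O(\delta^{-k}),\qquad 0\le k\le n.$$
Since $H_{n+1}=H_n$, we obtain $|b_\delta|_{H_n}=O(\delta^{-n})$. Descending in $k$ gives $|b_\delta|_H=O(1)$.

By (11), however, the restriction of $b_\delta$ to $W$ equals $\int_0^\infty e^{-\delta t}q_\omega(t)\,dt+O(1)$, which is unbounded. This contradiction shows that every $q_\omega$ vanishes. ∎

**Theorem 1.** *Let $\sigma\in\mathbb R$, and let $F$ be a viable face of $\mathcal C_\infty$ with no basic certificate with $\Re(s)>\sigma$. Every costate on $F$ with $e^{\sigma t}|\psi(t)|_F\to0$ satisfies $\psi(t)^\top x\le0$ for all $x\in F$ and $t\ge0$.*

*Proof.* Take a counterexample $(F,\sigma,\psi)$ with $\dim F$ minimal. Then $\psi(t_0)^\top\Gamma_F\theta>0$ for some $t_0\ge0$ and $\theta\ge0$. By (5) and (7), $\psi(t_0+t)^\top\Gamma_Fe^{Mt}\theta$ is nondecreasing. Hence $|\psi(t)|_F\ge ce^{-\|M\|t}$ for $t\ge t_0$ and some $c>0$. It follows that
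$$\lambda:=\sup\{\lambda': e^{\lambda't}|\psi(t)|_F\to0\}\in[\sigma,\infty).$$

Replace $A$ by $A-\lambda I$ and $\psi$ by $e^{\lambda t}\psi$. This preserves viability, the costate property, and $\mathcal N$. It shifts certificate frequencies and constraint zeros by $-\lambda$. Hypothesis (H) now holds, with (H1) if $\lambda=\sigma$ and with (H2) if $\lambda>\sigma$.

Return to the original variables. Lemmas 3 and 5 give a viable face $H\subseteq F$ such that $H\not\subseteq\mathcal N$, $H$ has no basic certificate with $\Re(s)>\lambda$, and $e^{\lambda t}|\psi(t)|_H$ decays exponentially. Thus $(H,\lambda,\psi)$ is also a counterexample, and minimality gives $H=F$. The exponential decay then contradicts the definition of $\lambda$. ∎

## IV. Safe Stabilization and Filter Design

We now use Thm. 1 to construct convergent trajectories, and then realize convergence by feedback.

### A. Steering Interior States

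**Proposition 2.** *If $\mathcal C_\infty$ has no basic certificate with $\Re(s)>0$, then from every $x_0\in\operatorname{int}\mathcal C$ there is an admissible trajectory with continuous input and $x(t)\to0$.*

*Proof.* We first find a convergent safe trajectory from any $z_0\in\operatorname{int}\mathcal C$. Let $X$ be the Banach space of continuous functions $[0,\infty)\to\mathbb R^n$ that tend to zero. The set $\mathcal O\subseteq X$ of functions with values in $\operatorname{int}\mathcal C$ is open, convex, and contains zero. Let $\mathcal T\subseteq X$ be the affine set of solutions of
$$\dot z=A_0z+Bw,\qquad z(0)=z_0,$$
with $w$ piecewise continuous and compactly supported.

Suppose $\mathcal O\cap\mathcal T=\emptyset$. The Hahn–Banach and Riesz theorems give a finite $\mathbb R^n$-valued measure $\nu$ such that
$$\int z^\top d\nu\ge-1\ \text{ on }\operatorname{cl}\mathcal O,\qquad \int z^\top d\nu\le-1\ \text{ on }\mathcal T.\tag{17}$$
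Every $\mathcal C_\infty$-valued function in $X$ belongs to $\mathcal O$, and such functions form a cone. So $v^\top\nu$ is a nonnegative measure for each $v\in\mathcal C_\infty$. Define
$$\psi_0(t)=-\int_{(t,\infty)}e^{A_0^\top(\tau-t)}\,d\nu(\tau).$$
This function is right-continuous and tends to zero. The functional in (17) is bounded above on the affine set $\mathcal T$, so it is constant there. Varying $w$ and using Fubini's theorem gives $B^\top\psi_0=0$. Consequently, $d\psi_0+A^\top\psi_0\,dt=d\nu$ on $(0,\infty)$.

Let $\varphi$ be a smooth probability density supported in $(0,\varepsilon)$. Then $t\mapsto\int\psi_0(t+\tau)\varphi(\tau)\,d\tau$ is a costate on $\mathcal C_\infty$ that tends to zero. Apply Thm. 1 with $\sigma=0$ and let $\varepsilon\downarrow0$. We find that $\psi_0(t)$ is nonpositive on $\mathcal C_\infty$. Therefore
$$\sup_{x\in\mathcal C}\psi_0(t)^\top x\le\|\psi_0(t)\|\max_{x\in\mathcal Q}\|x\|\longrightarrow0.\tag{18}$$

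Choose $\theta\in(0,1)$ with $z_0\in\theta\mathcal C$. Scaling the trajectory of (1) from $z_0/\theta$ gives a plant trajectory $y$ from $z_0$ that stays in $\theta\mathcal C$. Follow $y$ until time $\tau$ and the nominal controller afterward. The result belongs to $\mathcal T$, so
$$-1\ge\int_{[0,\tau]}y^\top d\nu-\psi_0(\tau)^\top y(\tau).$$
Every $\mathcal C$-valued function in $X$ lies in $\operatorname{cl}\mathcal O$. Applying (17) to $y/\theta$ times continuous cutoffs that decrease to the indicator of $[0,\tau]$ shows that the integral is at least $-\theta$. Letting $\tau\to\infty$ and using (18) gives $-1\ge-\theta$, a contradiction. Hence $\mathcal O\cap\mathcal T\neq\emptyset$.

Finally, let $x_0\in\theta\mathcal C$ with $\theta\in(0,1)$. Scale a feasible input at $x_0/\theta$ by $\theta$. This gives $(x_0,u_0)\in\mathcal Z$ with $x_0+\alpha^{-1}(Ax_0+Bu_0)\in\theta\mathcal C\subseteq\operatorname{int}\mathcal C$. Lemma 1 completes the proof. ∎

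### B. A Stabilizing Filter with One Additional Inequality

Choose $P\succ0$ with $A_0^\top P+PA_0\prec0$, and put $\mathcal E=\{x:\|x\|_P\le1\}$. Scale $P$ so that $(x,-Kx)$ satisfies all inequalities defining $\mathcal Z$ strictly for $x\in2\mathcal E$. For a map $\eta:\operatorname{int}\mathcal C\to\mathbb R^n$, consider
$$\begin{aligned}u^\eta(x)=\arg\min_u\ &\tfrac12\|u+Kx\|_G^2\\ \text{s.t. }&(x,u)\in\mathcal Z,\\ &\eta(x)^\top P(Ax+Bu)\le\tfrac12\eta(x)^\top PA_0\,\eta(x).\end{aligned}\tag{19}$$

**Proposition 3.** *Suppose the conclusion of Prop. 2 holds. There is a continuous $\eta$ such that (19) is feasible on $\operatorname{int}\mathcal C$, its optimizer is continuous, and $u^\eta(x)=-Kx$ on $\mathcal E$. Every closed-loop solution from $\operatorname{int}\mathcal C$ stays there and enters $\mathcal E$ in finite time. In particular, the origin is globally asymptotically stable (GAS) in $\operatorname{int}\mathcal C$.*

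*Proof.* **Construction.** Take a dense sequence in $\operatorname{int}\mathcal C$ and a trajectory as in Prop. 2 from each of its points. For integers $k\ge0$, let $\Omega_k$ be the convex hull of $2\mathcal E$ and the first $k$ orbits. These sets are compact and nested, and their union is $\operatorname{int}\mathcal C$. For $r\in[k,k+1]$, define
$$\Omega_r=(k+1-r)\Omega_k+(r-k)\Omega_{k+1},\qquad D_r=(1-e^{-r})\Omega_r,\qquad S_r=D_r+e^{-r}\mathcal E.$$
By superposition, from every point of $\Omega_r$ there is an admissible trajectory with continuous input that stays in $\Omega_r$.

The sets $S_r$ depend continuously on $r$, start at $S_0=\mathcal E$, and have union $\operatorname{int}\mathcal C$. Since $\Omega_r\supseteq2\mathcal E$, their support functions increase strictly in $r$. Thus $S_r\subseteq\operatorname{int}S_{r'}$ for $r<r'$, and
$$r(x):=\min\{r\ge0:x\in S_r\}$$
is continuous. Let $\eta(x)$ be $x$ minus its $\|\cdot\|_P$-projection onto $D_{r(x)}$. Then $\eta$ is continuous, $\eta(x)=x$ on $\mathcal E$, and $\|\eta(x)\|_P=e^{-r(x)}$ outside $\mathcal E$.

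**Feasibility and continuity.** Fix $x\ne0$ in $\operatorname{int}\mathcal C$, and abbreviate $r=r(x)$ and $\eta=\eta(x)\ne0$. Write $x=(1-e^{-r})y+\eta$ with $y\in\Omega_r$. Let $u_y$ be the initial input of a trajectory from $y$ as above, and set
$$u=(1-e^{-r})u_y-K\eta.$$
The pair $(x,u)$ is a convex combination of $(y,u_y)$ and $(e^r\eta,-Ke^r\eta)$, with positive weight on the latter. It therefore satisfies the CBF inequalities strictly. The vector $P\eta$ is an outward normal of $D_r$ at $(1-e^{-r})y$, so
$$\eta^\top P(Ax+Bu)\le\eta^\top PA_0\eta<\tfrac12\eta^\top PA_0\eta<0.$$
Hence (19) is strictly feasible for $x\ne0$. Its data are continuous and its cost is strongly convex, so its optimizer is continuous there. On $\mathcal E$ the nominal input is feasible, hence optimal. This also gives continuity at zero.

**Convergence.** For fixed $r\ge0$, the function $\phi_r=\tfrac12\operatorname{dist}_P(\cdot,D_r)^2$ is $C^1$, and $S_r$ is one of its sublevel sets. On $\partial S_r$ its gradient is $P\eta(x)$, so (19) gives $\dot\phi_r<0$ there. Each $S_r$ is therefore forward invariant, and solutions exist for all time.

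Suppose a solution never enters $\mathcal E$. Then $x(t)\in\partial S_{r(x(t))}$, and $r(x(t))$ decreases to some $\bar r\ge0$. Thus $x(t)$ approaches the compact set $\partial S_{\bar r}$. By continuity, $\dot\phi_{\bar r}$ is eventually bounded above by a negative constant, contradicting $\phi_{\bar r}\ge0$. Inside $\mathcal E$ the dynamics are $\dot x=A_0x$. ∎

If $\mathcal C$ is bounded, the same proof works with $\Omega_r=\mathcal C$ for all $r$, and no trajectories need to be computed.

### C. The Exact Alternative

**Theorem 2.** *Let $(A,B)$ be stabilizable, let every $d_i>0$, and let (1) be feasible on $\mathcal C$. The following are equivalent.*

1. *$\mathcal C_\infty$ has no certificate with $\Re(s)>0$.*
2. *$\mathcal C_\infty$ has no basic certificate with $\Re(s)>0$.*
3. *From every point of $\operatorname{int}\mathcal C$ there is an admissible trajectory with continuous input that converges to the origin.*
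4. *For every stabilizing $K$ and every $G\succ0$, some continuous $\eta$ makes (19) a continuous filter that equals $-Kx$ near the origin and renders the origin GAS in $\operatorname{int}\mathcal C$.*
5. *From every point of $\operatorname{int}\mathcal C$ there is a safe trajectory with $\liminf_{t\to\infty}t^{-1}\log(1+\|x(t)\|)=0$.*

*If these conditions fail, every safe trajectory from some nonempty open subset of $\mathcal C$ diverges exponentially.*

*Proof.* The implications 1⇒2 and 4⇒5 are immediate. Props. 2 and 3 give 2⇒3 and 3⇒4. Prop. 1 gives 5⇒1 and the last claim. ∎

Condition 1 involves only $A$, $B$, and the normals $c_i$. Subject to feasibility, the outcome is therefore independent of $K$, $G$, $\alpha$, and the offsets $d_i>0$. Condition 5 shows that if any safe controller keeps all trajectories bounded, the augmented filter can achieve convergence from every interior state.

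**Remark 1.** Let $g_1,\dots,g_N$ generate $\mathcal C_\infty$. If (4) holds, it holds at a generator, and the phase of $\zeta$ is free. For fixed $s$, the test thus consists of $N$ second-order cone feasibility problems. The $k$th imposes $B^\top\ell=B^\top\zeta=0$, inequality (3) at all generators, and $\Re(\zeta^\top g_k)-\ell^\top g_k\ge1$. By condition 2, a nonzero $\zeta$ is needed only at the finitely many constraint zeros. With $s$ free, the test is an existential sentence over the reals, so it is decidable for rational data by the Tarski–Seidenberg theorem.

The next result connects the alternative with the minimum-phase analysis of [3].

**Corollary 1.** *Under the assumptions of Thm. 2, its five conditions hold if no constraint zero has positive real part. If $m=1$ and every $c_i^\top B\ne0$, it suffices that none of the $p$ single-constraint mode matrices of [3] has an eigenvalue with positive real part.*

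*Proof.* By Thm. 2, we need only exclude a certificate $(\lambda,\ell,0)$ with $\lambda>0$. Write $C=C_{[p]}$ and $T(s)=C^\top(sI-A_0)^{-1}B$. By Farkas' lemma, such a certificate has the form
$$\ell^\top=\nu^\top C^\top(\lambda I-A_0)^{-1},\qquad \nu\ge0,\qquad \nu^\top T(\lambda)=0.$$
Decomposing $\nu$ into extreme rays, we may assume that its support indexes a minimally dependent set of rows of $T(\lambda)$. By hypothesis, every set of rows of $T(s)$ has constant rank for $s>0$. Hence $\nu$ extends to a continuous left null vector $\nu(s)\ge0$ with constant support.

Put $\Gamma=\Gamma_{\mathcal C_\infty}$ and $y(s)=\nu(s)^\top C^\top(sI-A_0)^{-1}\Gamma$. By (5),
$$y(s)(sI-M)=\nu(s)^\top C^\top\Gamma=:\rho(s)\ge0,$$
and the zero pattern of $\rho(s)$ is constant. The set $\{s>0:y(s)\ge0\}$ is closed in $(0,\infty)$. It contains all large $s$, since $M$ is Metzler.

This set is also open. Let $s_0$ belong to it, and let $J$ index the zero entries of $y(s_0)$. For $k\in J$,
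$$0\le\rho_k(s_0)=-\sum_{i\notin J}y_i(s_0)M_{ik}\le0.$$
Thus $\rho_k$ vanishes identically and $M_{ik}=0$ for $i\notin J$. It follows that $y_J(s)(sI-M_{JJ})=0$ for all $s>0$, so $y_J$ vanishes identically by continuity. The other entries remain positive near $s_0$.

By connectedness, $y(\lambda)\ge0$, contradicting (4). In the single-input case, each right-half-plane constraint zero is a zero of a single constraint. By [3, Cor. 1], it is an eigenvalue of the corresponding mode matrix. ∎

**Remark 2.** Polyhedral input bounds and unequal barrier gains can be included. Let $\mathcal Z'\subseteq\mathcal Z$ be a polyhedron that has the origin in its interior and projects onto $\mathcal C$. Regard $(x,u)$ as the state, $\dot u$ as the input, and $\mathcal Z'$ as the safe set. The extended plant is stabilizable. Its CBF inequalities are satisfied by $\dot u=\alpha(u^+-u)$, where $(x+\alpha^{-1}(Ax+Bu),u^+)\in\mathcal Z'$. Its certificate vectors have no $u$-component, so the proof of Prop. 1 applies to arbitrary locally integrable $u$. The alternative between convergence and exponential divergence therefore holds for trajectories in $\mathcal Z'$, with the test applied to the recession cone of $\mathcal Z'$.

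### D. Boundary States

Boundary states face one further obstruction. Call a proper face $\Phi$ of $\mathcal C$ *trapping* if
$$(x,u)\in\mathcal Z,\quad x\in\Phi\quad\Longrightarrow\quad x+\alpha^{-1}(Ax+Bu)\in\Phi.$$
One linear program checks this property for a given face.

**Theorem 3.** *Let $(A,B)$ be stabilizable and every $d_i>0$, without assuming feasibility of (1). Every point of $\mathcal C$ has a safe trajectory converging to the origin if and only if, for some $\alpha>0$:*

1. *(1) is feasible on $\mathcal C$;*
2. *$\mathcal C$ has no trapping face;*
3. *$\mathcal C_\infty$ has no certificate with $\Re(s)>0$.*

*Proof.* We use a consequence of linear programming duality. Let $f$ and $g$ be affine functions on a polyhedron, with $g\ge0$. If the face $\{g=0\}$ is nonempty and $f\le0$ on it, then $f\le cg$ on the polyhedron for some $c\ge0$.

*Necessity.* Write $\mathcal C+\mathcal B=\{x:\xi_k^\top x\le1\text{ for all }k\}$ irredundantly. Then $B^\top\xi_k=0$, and each bound is attained on $\mathcal C$. At a point of $\mathcal C$ where $\xi_k^\top x=1$, the existence of a safe trajectory gives $\xi_k^\top Ax\le0$. Hence, for large $\alpha$,
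$$\xi_k^\top Ax\le\alpha(1-\xi_k^\top x)\quad\text{for all $k$ and all }x\in\mathcal C.$$
This says $x+\alpha^{-1}Ax\in\mathcal C+\mathcal B$, which is condition 1. Condition 3 follows from Prop. 1.

Suppose $\Phi$ is trapping, and let $g$ be the sum of the $h_i$ that vanish on it. Then $\dot g\le cg$ on $\mathcal Z$, so no admissible trajectory leaves $\Phi$. But Lemma 1 gives an admissible trajectory from each point of $\Phi$ that converges to $0\notin\Phi$. This contradiction proves condition 2.

*Sufficiency.* Fix $x_0\in\mathcal C$. Let $\mathcal I$ index the $h_i$ that vanish along every admissible trajectory from $x_0$. Positivity of each $h_i$ persists, so an average of finitely many admissible trajectories reaches a point $x_1$ with $h_i(x_1)>0$ exactly for $i\notin\mathcal I$.

Suppose $\mathcal I\ne\emptyset$. Then $x_1$ lies in the relative interior of the proper face $\Phi$ defined by $\mathcal I$. Since $\Phi$ is not trapping, some $(x,u)\in\mathcal Z$ with $x\in\Phi$ has $c_i^\top(Ax+Bu)>0$ for an $i\in\mathcal I$. Lemma 1 gives an admissible trajectory with this initial pair and continuous input, and it leaves $\Phi$. Write $x_1=\varepsilon x+(1-\varepsilon)x'$ with $x'\in\Phi$ and $\varepsilon\in(0,1)$. Superposition gives an admissible trajectory from $x_1$ that leaves $\Phi$, contradicting the definition of $\mathcal I$.

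Hence $x_1\in\operatorname{int}\mathcal C$, and Prop. 2 applies. ∎

## V. Illustrative Examples and Discussion

The first example distinguishes divergence forced by the constraints from divergence caused by the filter.

**Example 1.** Let $\mathcal C=\{x\in\mathbb R^2:|x_2|\le1\}$ and $\alpha=1$. For
$$A=\begin{bmatrix}2&0\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},$$
two divergent boundary trajectories of one filter are exhibited in [3, Example 2]. The triple $s=1$, $\ell=0$, $\zeta=(1,-1)^\top$ is a certificate with $\kappa=1$. Hence every safe trajectory with $|x_1(0)-x_2(0)|>1$ diverges, and no redesign can prevent it.

On the same strip, take instead
$$A=\begin{bmatrix}1&-3\\2&-3\end{bmatrix},\qquad B=G=I,\qquad K=0.$$
The nominal loop is Hurwitz. Filter (1) leaves the equation $\dot x_1=x_1-3x_2$ unchanged, so it diverges whenever $|x_1(0)|>3$. No certificate exists because $B$ is invertible. By Thm. 2, filter (19) makes the origin GAS in the open strip with the same $K$, $G$, and $\alpha$.

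The second example shows that the two parts of a certificate must be tested together.

**Example 2.** Consider the controllable four-state plant
$$\dot y_1=-y_1+u,\qquad \dot y_2=-2y_2-u,\qquad \dot w=(1+\mathrm j)w+y_1,$$
where $w\in\mathbb C\cong\mathbb R^2$. Impose $y_1\ge-1$ and $y_2\ge-1$, with $\alpha=2$. The CBF inequalities reduce to $-y_1-2\le u\le2$. They are feasible and never simultaneously active on $\mathcal C$, so the standing assumptions of [3] hold for any stabilizing $K$. The two active modes have spectra $\{-2,-2,1\pm\mathrm j\}$ and $\{-1,-2,1\pm\mathrm j\}$. The real-eigenvector certificate of [3] therefore does not apply.

Take $s=1+\mathrm j$, $\zeta^\top x=2w$, and $\ell^\top x=y_1+y_2$. Condition (3) becomes $2|y_1|\le2y_1+3y_2$ for $y_1,y_2\ge0$. Condition (4) holds at $y_1=y_2=0$, $w\ne0$. Here $\kappa=7$, so every safe trajectory starting in
$$2|w|>y_1+y_2+7$$
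diverges exponentially.

Neither part of the certificate suffices alone. If $\ell=0$, then (3) gives $\zeta^\top(sI-A)=0$, and controllability forces $\zeta=0$. For any certificate with $\lambda=\Re(s)>0$, the functional $\ell^\top(\lambda I-A)$ vanishes on the $w$-plane, and hence so does $\ell^\top$. Thus $\ell^\top x=c(y_1+y_2)$ and
$$\ell^\top(\lambda I-A)x=c\big((\lambda+1)y_1+(\lambda+2)y_2\big).$$
Condition (3) requires $c\ge0$, so (4) fails if $\zeta=0$.

If either constraint is removed, the same formula forces $c=0$, and no certificate with $\Re(s)>0$ remains. Each constraint alone permits stabilization from all its interior states. The two together are feasible on their whole safe set, yet they force divergence from an open part of it.

## VI. Conclusions

For stabilizable linear plants with feasible affine CBF constraints and the origin in the interior of the safe set, a single-frequency recession-cone certificate is the only obstruction to safe stabilization of that interior. Its presence forces exponential divergence from an open set. In its absence, one additional QP inequality restores convergence for any stabilizing nominal gain. Trapping faces are the only further obstruction to steering boundary states to the origin.

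The test does not decide whether a given unmodified filter is stable. The augmented filter is shown to be continuous on the interior of the safe set, and for unbounded sets its construction uses a countable family of open-loop trajectories. Finite descriptions of this filter, and extensions to nonpolyhedral safe sets, are left open.
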